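\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{THEO}{Theorem}[section]
\newtheorem{LEMM}[THEO]{Lemma}
\newtheorem{CORO}[THEO]{Corollary}
\theoremstyle{definition}
\newtheorem{ALGO}[THEO]{Algorithm}
\newtheorem{REMA}[THEO]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Sel}{\textsc{Select}}

\title{An efficient approximation scheme for equal deployment problems\\ on arbitrary pedigrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
The equal deployment (ED) problem asks for $N$ genotypes from a pedigree of $Z$ members that have the largest mean breeding value subject to a limit $\theta$ on their group coancestry. Its known methods either lack a sharp guarantee or rely on exhaustive search. It has been open whether the pedigree gives more than the positive semidefiniteness and non-negativity of the relationship matrix.

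We show that it does. For every fixed $\eta>0$ and every pedigree, a randomized algorithm finds a deployment with at least the optimal gain and with coancestry at most $(1+\eta)\theta$, in time $2^{O(1/\theta)}$ times a fixed polynomial of the input length. Under the gap exponential time hypothesis, the exponent is of optimal order for small $\eta$, and the same task needs time $Z^{\Theta(1/\theta)}$ for general non-negative positive definite matrices. The case $\eta=0$ is W[1]-hard even for pedigrees.

We also prove that the candidates can be reduced in polynomial time to a short list, of size independent of the pedigree, that preserves the whole trade-off between gain and coancestry up to a prescribed additive error. This gives an efficient polynomial-time approximation scheme for the gain discounted by inbreeding depression.

\medskip
\noindent\textbf{MSC classification:} 90C11, 90C20, 90C59, 68Q27, 92D10.

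\section{Introduction}

A breeder who selects only the best genotypes tends to select close relatives, and so loses the diversity on which later gain depends. Meuwissen~\cite{Meu} formulated this conflict as the maximization of gain under a quadratic constraint on group coancestry. When the contributions of the genotypes are continuous, the problem is convex. Pong-Wong and Woolliams~\cite{PW} solved it by semidefinite programming (SDP), and Yamashita et al.~\cite{YMS} obtained a much faster method by second-order cone programming (SOCP).

Our subject is the discrete version, the \emph{equal deployment} (ED) problem
\begin{equation}\label{eq:ED}
\begin{array}{lclcl}
OPT_{ED}&:=&\max&:&g^Tx\\
&&\mbox{subject to}&:&x^TAx\le 2\theta,\\
&&&&e^Tx=1,\quad l\le x\le u,\\
&&&&x_1,\ldots,x_Z\in\{0,\frac1N\}.
\end{array}
\end{equation}
Here $g$ is the vector of estimated breeding values, $e$ is the vector of ones, and $A$ is the Wright numerator matrix of a pedigree with $Z$ members. The number $1/(2\theta)$ is the required \emph{status number}~\cite{LGJ}, that is, the number of unrelated non-inbred genotypes whose group coancestry is $\theta$. It is usually far smaller than $Z$. In the experiments of~\cite{SMMY} it lies between 9 and 39, while $Z$ reaches 15222.

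Mullin and Belotti~\cite{MB} solved (\ref{eq:ED}) by branch-and-bound, and Safarina et al.~\cite{SMY} developed polyhedral and cutting-plane methods. These come with no running-time bound better than enumeration. Safarina, Moriguchi, Mullin and Yamashita~\cite{SMMY} compared linear, SOCP and SDP relaxations and proposed a fast steepest-ascent heuristic. They found their theoretical bounds to be loose. They noted that their analysis relied mainly on $A$ being positive semidefinite and non-negative, and asked whether the pedigree behind $A$ could give better guarantees. They also proposed to treat an objective that includes inbreeding depression.

Related problems have been studied for general matrices. Klimm et al.~\cite{KPRS} gave a golden-ratio approximation for packing under one non-negative convex quadratic constraint, and proved APX-hardness. Elbassioni and Nguyen~\cite{EN} gave an approximation scheme when the matrix has constant completely positive rank; the Wright matrix has rank $Z$. For max-sum diversity, Cevallos et al.~\cite{CEZ} round a convex relaxation when many items are chosen and enumerate otherwise. Applied to (\ref{eq:ED}), this last strategy meets the limit $(1+\eta)\theta$ in time $Z^{O(1/(\eta\theta))}$ (Remark~\ref{re:general}).

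In this paper, we show that the pedigree removes $Z$ from the base of the exponential. Our main result, Theorem~\ref{th:main}, computes an equal deployment $x$ with
\begin{equation}\label{eq:goal}
g^Tx\ge OPT_{ED},\qquad x^TAx\le 2(1+\eta)\theta
\end{equation}
in time
\[
2^{O(\theta^{-1}\eta^{-5}\log(1/\eta))}\,\poly(L),
\]
where $L$ is the input length. The pedigree may have any depth, any number of founders, overlapping generations and any amount of inbreeding. Under the gap exponential time hypothesis (Gap-ETH), our lower bounds match this result. For each sufficiently small fixed $\eta>0$, the time needed for (\ref{eq:goal}) is as follows, up to polynomial factors.
\begin{center}
\begin{tabular}{l|c}
\hline
class of matrices $A$&time\\
\hline
non-negative positive definite, unit diagonal&$Z^{\Theta(1/\theta)}$\\
Wright numerator matrices&$2^{\Theta(1/\theta)}$\\
\hline
\end{tabular}
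\end{center}
Thus the pedigree gives a guarantee that cannot be derived from the two matrix properties used in~\cite{SMMY}. To our knowledge, no scheme whose polynomial degree is independent of $\theta$ and $\eta$ was known. The constants in our exponent are very large, so the result is a statement about complexity and does not replace existing solvers.

The structural fact behind the scheme is that the genetic contributions of any selected group can be imitated by a few ancestors. These ancestors can be drawn at random, without knowing the group, with a success probability that does not depend on $Z$. We draw them in proportion to their share in the coancestry of earlier trial solutions. The proof combines the filling scheme of Chacon and Ornstein~\cite{CO} (see also Rost~\cite{Rost}) with Maurey's sampling argument~\cite{Pis}. Our recursion splits the candidates at random, as in the divide-and-color method of Chen et al.~\cite{CKL}. Learning from unsuccessful trial solutions is in the spirit of~\cite{ABB,FPST}.

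Section~2 rounds the SOCP relaxation, which suffices for large $N$. Section~3 establishes the properties of pedigrees that we need, and Section~4 builds the scheme from them. Section~5 constructs short lists and treats inbreeding depression. Section~6 proves the lower bounds, and Section~7 states the remaining questions.

\subsection{Notation}

The bounds $l\le x\le u$ force a set $F$ of members to be selected, leave a set $V$ free, and exclude the others. A \emph{deployment} is a set $S$ with $|S|=N$ and $F\subset S\subset F\cup V$. Its group coancestry is $\Theta(S):=\frac1{2N^2}\sum_{i,j\in S}A_{ij}$. We write $g(S):=\sum_{i\in S}g_i$, and similarly for other vectors. Inequalities between vectors are element-wise, and $v|_\Sigma$ is $v$ with its elements outside $\Sigma$ set to zero. All data are rational, and $L\ge Z$ is their total binary length, including the accuracy parameter.

We number the members so that parents precede offspring. Let $P_{ik}$ be half the number of times that $k$ is recorded as a parent of $i$; selfing and unknown parents are allowed. Then $P$ is non-negative and strictly lower triangular, and $Pe\le e$. Let $w_1,\ldots,w_Z\ge0$ be the columns of $W:=(I-P^T)^{-1}$. The $k$th element of $w_i$ is the expected fraction of the genes of $i$ that derive from $k$.

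Henderson's decomposition~\cite{Hen} states that $A=2W^T\mathrm{Diag}(d)W$, where $2d_k>0$ is the Mendelian sampling variance of $k$ and $2d_k=1$ for a founder. The diagonal element $A_{ii}$ is one plus the inbreeding coefficient of $i$, so it lies in $[1,2]$. We always use the weighted inner product $\ip{v}{v'}:=\sum_kd_kv_kv'_k$ and its norm $\|\cdot\|$. With $w(S):=\sum_{i\in S}w_i$, we have
\begin{equation}\label{eq:basic}
A_{ij}=2\ip{w_i}{w_j},\quad \tfrac12\le\|w_i\|^2\le1,\quad \|w(S)\|^2\ge\frac{|S|}2,\quad \Theta(S)=\frac{\|w(S)\|^2}{N^2}.
\end{equation}

\section{Rounding of the SOCP relaxation}

This section does not use the pedigree. The argument is a variant of pipage rounding~\cite{AS}, and we solve the relaxation as in~\cite[Lemma 3]{KPRS}.

\begin{LEMM}\label{le:round}
Let $A$ be any positive semidefinite matrix with elements in $[0,2]$. If (\ref{eq:ED}) is feasible, we can find in polynomial time a deployment $S$ with $g(S)/N\ge OPT_{ED}$ and $\Theta(S)\le\theta+5/N$.
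\end{LEMM}

\begin{proof}
Scale $g$ to be integral and put $K:=A/2$. Let $Y$ be the set of $y\in[0,1]^Z$ with $e^Ty=N$ that equal one on $F$ and zero outside $F\cup V$. Convex quadratic programs can be solved exactly in polynomial time~\cite{KTK}. By binary search we find the largest integer $G$ such that
\[
\min\{y^TKy: y\in Y,\ g^Ty\ge G\}\le\theta N^2,
\]
together with a minimizer $y$. Then $g^Ty\ge G\ge N\cdot OPT_{ED}$, and
\[
\Phi(y):=y^TKy+3\sum_iy_i(1-y_i)\le\theta N^2+3N.
\]

While $y$ has at least three fractional elements, take $v\ne0$ supported on three of them with $e^Tv=g^Tv=0$. Since $v^TKv\le(\sum_i|v_i|)^2\le3\sum_iv_i^2$, the function $\Phi$ is concave along $v$. We can therefore move along $v$ or $-v$ until one more element is integral, without increasing $\Phi$. We can take $v$ integral and of polynomial length. Each move then multiplies the common denominator of $y$ by an element of $v$, so all lengths remain polynomial.

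At the end, either $y$ is integral or it has two fractional elements with sum one. In the second case, set both to zero, which does not increase $y^TKy$. Then set the one with the larger breeding value to one, which adds at most $2N-1$. The final value of $g^Ty$ is at least the initial one, and $y^TKy\le\theta N^2+5N$.
\end{proof}

\begin{REMA}\label{re:general}
Lemma~\ref{le:round} gives (\ref{eq:goal}) when $N\ge5/(\eta\theta)$. Otherwise, enumeration takes time $Z^{O(1/(\eta\theta))}\poly(L)$. The second case is the relevant one in~\cite{SMMY}, where $5/N>\theta$ in every test instance.
\end{REMA}

\section{Structure of the Wright numerator matrix}

We first show that the contribution vector of a group can be reproduced, outside a small exceptional set and without being exceeded anywhere, from any prescribed distribution on the ancestors. This is the only step of the analysis that needs more than (\ref{eq:basic}) and $w_i\ge0$.

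\begin{LEMM}\label{le:fill}
Let $\pi$ be a probability distribution on $\{1,\ldots,Z\}$, let $0<\xi\le1$, and let $y=w(S)$ with $1\le|S|\le n$. We can compute in polynomial time a vector $\mu\ge0$ and a set $\Sigma$ such that $z:=W\mu$ satisfies
\[
0\le z\le y,\qquad z_k=y_k\ \mbox{ for }k\notin\Sigma,\qquad \pi(\Sigma)\le\xi,\qquad e^T\mu\le n,\qquad\mu\le\frac n\xi\,\pi.
\]
\end{LEMM}

\begin{proof}
We trace the genes of $S$ back through the pedigree, and let member $k$ absorb up to $n\pi_k/\xi$ units of what reaches it. Let $\chi$ be the indicator vector of $S$. For $k=Z,Z-1,\ldots,1$, define
\[
a_k:=\chi_k+\sum_{j>k}P_{jk}f_j,\qquad\mu_k:=\min\{a_k,\ n\pi_k/\xi\},\qquad f_k:=a_k-\mu_k.
\]
Then $\mu,f\ge0$ and $(I-P^T)f=\chi-\mu$. Multiplication by $W$ gives $f=y-z$. The first two claims follow with $\Sigma:=\{k:f_k>0\}$. Summing the elements of the same identity gives
\[
e^T\mu=|S|-(e-Pe)^Tf\le n.
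\]
Every $k\in\Sigma$ has $\mu_k=n\pi_k/\xi$. Hence $n\pi(\Sigma)/\xi\le e^T\mu\le n$.
\end{proof}

The upper bound on $\mu$ allows us to guess $z$ without knowing $S$. An \emph{$(n,s)$-sample from $\pi$} is a random vector $\tilde z=\frac ns(X_1+\cdots+X_s)$, where the $X_j$ are independent, $X_j=0$ with probability $1/2$, and $X_j=w_k$ with probability $\pi_k/2$. In particular, $\tilde z\ge0$.

\begin{LEMM}\label{le:sample}
For the vector $z$ of Lemma~\ref{le:fill} and an $(n,s)$-sample $\tilde z$ from $\pi$,
\[
\Pr\left[\|\tilde z-z\|\le2n/\sqrt s\,\right]\ge(\xi/4)^s.
\]
\end{LEMM}

\begin{proof}
Consider a second law, under which $X_j=w_k$ with probability $\mu_k/n$ and $X_j=0$ with the remaining probability. Under this law $\tilde z$ has mean $z$, and $E\|\tilde z-z\|^2\le n^2/s$ by (\ref{eq:basic}). By Markov's inequality, the event has probability at least $3/4$.

Since $\mu_k/n\le\pi_k/\xi$ and $\xi\le1$, each value of $X_j$ is at least $\xi/2$ times as likely under the actual law as under the second. The actual probability is therefore at least $\frac34(\xi/2)^s\ge(\xi/4)^s$.
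\end{proof}

It remains to choose $\pi$ so that the exceptional set does no harm. Given nonzero vectors $v^1,v^2,\ldots$, let $\pi^1$ be uniform and put
\begin{equation}\label{eq:pi}
\pi^h_k:=\frac{d_k\sum_{j<h}(v^j_k)^2}{\sum_{j<h}\|v^j\|^2}\qquad(h\ge2).
\end{equation}
If the $v^j$ are contribution vectors of trial solutions, $\pi^h_k$ is the share of ancestor $k$ in their total coancestry.

\begin{LEMM}\label{le:except}
Suppose that $0<\|v^h\|^2\le B$ and $\pi^h(\Sigma_h)\le H^{-3}$ for $h=1,\ldots,H$. Then the vectors $r^h:=v^h|_{\Sigma_h}$ satisfy
\[
\Bigl\|\frac1H\sum_{h=1}^Hr^h\Bigr\|\le\sqrt{2B/H}.
\]
\end{LEMM}

\begin{proof}
For $j<h$, (\ref{eq:pi}) gives $\|v^j|_{\Sigma_h}\|^2\le H^{-3}\cdot HB$. Hence $|\ip{r^j}{r^h}|\le\|v^j|_{\Sigma_h}\|\,\|v^h\|\le B/H$. It follows that $\|\sum_hr^h\|^2\le HB+H(H-1)B/H\le2HB$.
\end{proof}

\section{Approximation scheme}

We work with a subproblem that is closed under fixing part of the solution. Its data are a set $U\subset V$, an integer $1\le n\le N$, a penalty vector $\ell\ge0$ and a budget $b>0$. The \emph{cost} of a set is
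\[
c(S):=\ell(S)+\|w(S)\|^2.
\]
We call $S$ \emph{admissible} if $S\subset U$, $|S|=n$ and $c(S)\le b$. For a vector $v\ge0$, define a new penalty vector by $\ell[v]_i:=\ell_i+2\ip{w_i}v$. The cost of $S$ under $\ell[v]$ is $c(S)+2\ip{w(S)}v$. For disjoint sets,
\begin{equation}\label{eq:union}
c(S\cup S')=c(S)+c(S')+2\ip{w(S)}{w(S')}.
\end{equation}

The algorithm selects a small part of the solution first, using a sample in place of the unknown remainder. It then selects the remainder given the small part. The interaction term in (\ref{eq:union}) is charged to both subproblems, so their errors could double at each level of the recursion. An unbalanced split prevents this.

Fix $0<\eta\le1/2$, and put
\[
p:=2^{-25},\qquad\lambda_1:=0,\qquad\lambda_n:=\eta\,(n/N)^{1/5}\quad(2\le n\le N).
\]
A subproblem of size $n$ may exceed its budget by the factor $1+\lambda_n$. For $n\ge2$, it uses the parameters
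\begin{gather*}
n_1:=\max\{1,\lfloor pn\rfloor\},\qquad n_2:=n-n_1,\qquad\delta:=\lceil400/(p\lambda_n)\rceil^{-1},\\
H:=\delta^{-2},\qquad\xi:=H^{-3},\qquad s:=8nH,\qquad q:=2^{-n}H^{-1}(\delta/4)^{H+1}(\xi/4)^{sH}.
\end{gather*}
A \emph{random budget} is a uniformly chosen element of $\{\delta b,2\delta b,\ldots,2b\}$. Each value has probability $\delta/2$.

\begin{ALGO}\label{al:select}
$\Sel(U,n,\ell,b)$
\begin{description}
\item[Step 1:] If $n=1$, return an admissible singleton with the largest breeding value, or fail if there is none. Otherwise, perform $\lceil1/q\rceil$ independent trials of Steps 2--4. Abandon a trial if one of its recursive calls fails.
\item[Step 2:] Put each member of $U$ into $U_1$ or $U_2$ by an independent fair coin.
\item[Step 3:] For $h=1,\ldots,H$, form $\pi^h$ from $v^1,\ldots,v^{h-1}$ as in (\ref{eq:pi}). Draw an $(n,s)$-sample $\tilde z^h$ from $\pi^h$ and a random budget $b_h$. Set
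\[
S^h:=\Sel(U_1,n_1,\ell[\tilde z^h],b_h),\qquad v^h:=w(S^h).
\]
\item[Step 4:] Draw $h$ uniformly from $\{1,\ldots,H\}$, and draw a random budget $b'$. Set $S':=\Sel(U_2,n_2,\ell[v^h],b')$. Record $S^h\cup S'$ if its cost is at most $(1+\lambda_n)b$.
\item[Step 5:] Return a recorded set $S$ with the largest $g(S)$, or fail if there is none.
\end{description}
\end{ALGO}

By construction, any returned set is an $n$-element subset of $U$ of cost at most $(1+\lambda_n)b$. The next lemma concerns its gain.

\begin{LEMM}\label{le:correct}
If $S^*$ is admissible, then with probability at least $1/2$ Algorithm~\ref{al:select} returns a set $S$ with $g(S)\ge g(S^*)$.
\end{LEMM}

\begin{proof}
We use induction on $n$. The case $n=1$ is clear. For $n\ge2$, it suffices to show that one trial records such a set with probability at least $q$, because $(1-q)^{1/q}<1/2$. Put $\phi:=n_1/n$, so that $p/2\le\phi\le1/2$.

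\smallskip\noindent[The split.]
The numbers $\ell_i+2\ip{w_i}{w(S^*)}$ for $i\in S^*$ have sum at most $2b$. Let $S_1^*$ consist of the $n_1$ members with the smallest of these numbers, and put
\[
S_2^*:=S^*\setminus S_1^*,\qquad y:=w(S_2^*),\qquad a:=c(S_1^*)+2\ip{w(S_1^*)}y.
\]
The value $a$ is at most the sum of those $n_1$ numbers. Together with (\ref{eq:union}), this gives
\begin{equation}\label{eq:a}
a\le2\phi b,\qquad a+c(S_2^*)\le b.
\end{equation}
In particular, $\|w(S_1^*)\|\le\sqrt b$ and $\|y\|\le\sqrt b$. With probability $2^{-n}$, Step~2 gives $S_1^*\subset U_1$ and $S_2^*\subset U_2$. We condition on this event.

\smallskip\noindent[The first part.]
In round $h$ of Step~3, let $z^h$ and $\Sigma_h$ be given by Lemma~\ref{le:fill} for $\pi^h$, $\xi$, $y$ and $n$. They are used only in the analysis. Call the round \emph{good} if
\[
\|\tilde z^h-z^h\|\le\delta\sqrt b,\qquad a+2\delta b\le b_h<a+3\delta b,
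\]
and the recursive call returns a set with $g(S^h)\ge g(S_1^*)$.

By (\ref{eq:basic}) we have $b\ge n/2$, so $2n/\sqrt s=\delta\sqrt{n/2}\le\delta\sqrt b$. Given the earlier rounds, the two displayed conditions thus hold with probability at least $(\xi/4)^s\delta/2$, by Lemma~\ref{le:sample}. If they hold, then $z^h\le y$ implies
\[
c(S_1^*)+2\ip{w(S_1^*)}{\tilde z^h}\le a+2\delta b\le b_h.
\]
So $S_1^*$ is admissible in the recursive call. By induction, the round is good with conditional probability at least $(\xi/4)^s\delta/4$.

Suppose that all $H$ rounds are good. Since $\lambda_{n_1}\le1/2$, every $h$ satisfies
\begin{equation}\label{eq:first}
c(S^h)+2\ip{v^h}{\tilde z^h}\le(1+\lambda_{n_1})b_h\le a+\lambda_{n_1}a+5\delta b\le2b.
\end{equation}
Hence $\|v^h\|^2\le2b$. By Lemma~\ref{le:except}, the average of the vectors $r^h=v^h|_{\Sigma_h}$ has norm at most $2\delta\sqrt b$. Some $h$ therefore has $\ip{r^h}y\le2\delta b$, and Step~4 chooses this $h$ with probability $1/H$. Since $y-z^h\le y|_{\Sigma_h}$ and $v^h\ge0$,
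\begin{equation}\label{eq:true}
\ip{v^h}{y-\tilde z^h}\le\ip{r^h}y+\|v^h\|\,\|z^h-\tilde z^h\|\le(2+\sqrt2)\delta b\le\tfrac72\delta b.
\end{equation}

\smallskip\noindent[The second part.]
The cost of $S_2^*$ under $\ell[v^h]$ is $a':=c(S_2^*)+2\ip{v^h}y>0$. From (\ref{eq:a}), (\ref{eq:first}) and (\ref{eq:true}),
\[
c(S^h)+a'\le b+\lambda_{n_1}a+12\delta b\le2b.
\]
With probability $\delta/2$, we have $a'\le b'<a'+\delta b$. Then $S_2^*$ is admissible in the call of Step~4, and by induction $g(S')\ge g(S_2^*)$ with probability at least $1/2$. In that case $g(S^h\cup S')\ge g(S^*)$. Moreover, by (\ref{eq:union}) and (\ref{eq:a}),
\begin{align*}
c(S^h\cup S')&\le c(S^h)+(1+\lambda_{n_2})(a'+\delta b)\\
&\le(1+\lambda_{n_2})(1+2\phi\lambda_{n_1}+13\delta)\,b\\
&\le(1+\lambda_{n_2}+3\phi\lambda_{n_1}+20\delta)\,b.
\end{align*}

We bound the three error terms. First, $\lambda_{n_2}\le(1-\phi)^{1/5}\lambda_n\le(1-\phi/5)\lambda_n$. Next, either $n_1=1$ or $n_1\le pn$, so $\lambda_{n_1}\le\lambda_n/32$ and $3\phi\lambda_{n_1}\le\phi\lambda_n/10$. Finally, $20\delta\le p\lambda_n/20\le\phi\lambda_n/10$. The sum is at most $\lambda_n$, so $S^h\cup S'$ is recorded. The product of the probability bounds used above is $q$.
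\end{proof}

We can now prove the main theorem.

\begin{THEO}\label{th:main}
There is a randomized algorithm with the following property. Given $0<\eta\le1/2$ and a feasible ED problem on any pedigree, it returns with probability at least $1/2$ a deployment $S$ with
\[
g(S)/N\ge OPT_{ED},\qquad\Theta(S)\le(1+\eta)\theta.
\]
Its running time is
\[
2^{O\left(\min\{N,\,1/(\eta\theta)\}\,\eta^{-4}\log(1/\eta)\right)}\,\poly(L),
\]
where the implied constant and the polynomial are absolute.
\end{THEO}

\begin{proof}
If $N\ge5/(\eta\theta)$, we use Lemma~\ref{le:round}. If $|F|=N$, we return $F$. Otherwise we call Algorithm~\ref{al:select} with
\[
U=V,\qquad n=N-|F|,\qquad\ell_i=2\ip{w_i}{w(F)},\qquad b=\theta N^2-\|w(F)\|^2,
\]
and add $F$ to its output. A set $S\subset V$ is admissible exactly when $F\cup S$ is feasible for (\ref{eq:ED}). Any output satisfies $\|w(F\cup S)\|^2\le\|w(F)\|^2+(1+\eta)b\le(1+\eta)\theta N^2$. The claim on the gain follows from Lemma~\ref{le:correct}.

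A call of size $n\ge2$ makes at most $M_n:=\lceil1/q\rceil(H+1)$ direct recursive calls. Since $1/\delta=O(\eta^{-1}(N/n)^{1/5})$,
\[
\log(1+M_n)=O\bigl(n\delta^{-4}\log(1/\delta)\bigr)=O\bigl(N\eta^{-4}\log(1/\eta)\,(n/N)^{1/10}\bigr).
\]
A call at depth $j$ has $n\le(1-p/2)^jN$. The last bound therefore sums over the depths as a geometric series, and the total number of calls is $2^{O(N\eta^{-4}\log(1/\eta))}$.

Preparing one call takes $s\cdot\poly(L)$ time, and the factor $s$ is absorbed in the exponential. All numbers have polynomial length, because the depth is $O(\log N)$ and each level only adds a number of polynomial length to $\ell_i$ and multiplies $b$ by another. Comparisons with $\lambda_n$ are made by taking fifth powers.

To use only fair coins, implement each draw so that every outcome has at least half of its stated probability. This lowers the success probability of a trial by a factor $2^{-O(sH)}$. Increasing the number of trials accordingly leaves the bound on $\log(1+M_n)$ unchanged.
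\end{proof}

\begin{REMA}
The coancestry bound holds for every output, so the best of $m$ runs fails with probability at most $2^{-m}$. If $\theta$ must not be exceeded, we run the algorithm with the limit $\theta/(1+\eta)$. The output is then feasible for (\ref{eq:ED}) and competes with the optimum for that smaller limit.
\end{REMA}

\begin{REMA}
Algorithm~\ref{al:select} never forms $A$. Products with $W$ and $W^T$ are sparse triangular solves, because $P$ has at most two nonzero elements in each row. Once $d$ is known, its number of arithmetic operations is linear in $Z$ for fixed $N$ and $\eta$.
\end{REMA}

\section{Short lists and inbreeding depression}

A simple way to reduce an ED problem is to keep only the candidates with the highest breeding values. This can fail badly, since they may all belong to one family. The lemmas of Section~3 give a preselection that is safe for every pedigree and for all values of $\theta$ at once.

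\begin{THEO}\label{th:list}
Let $U\subset V$ and $0<\varepsilon\le1/2$. A deterministic algorithm computes, in time $\poly(L,1/\varepsilon)$, a set $R\subset U$ with
\[
|R|\le N\cdot2^{O(\varepsilon^{-4}\log(1/\varepsilon))}
\]
and the following property. For every deployment $S$ there is a deployment $S'$ such that
\[
S'\cap U\subset R,\qquad S'\setminus U=S\setminus U,\qquad g(S')\ge g(S),\qquad\Theta(S')\le\Theta(S)+\varepsilon.
\]
The set $R$ depends on $g$ only through the ranking of $U$.
\end{THEO}

\begin{proof}
Put $\delta:=\lceil7/\varepsilon\rceil^{-1}$, $H:=\delta^{-2}$, $\xi:=H^{-3}$ and $s:=16H$.

For a set $X\subset U$, we build nested partitions of $X$ at levels $0,\ldots,H$. The \emph{leader} of a class is a member with the largest breeding value. At level~0, we form at most $1/\delta$ classes within which $\|w_i\|^2$ varies by at most $\delta$.

Let $C$ be a class at level $h-1$, and let $i_1,\ldots,i_{h-1}$ be the leaders of the classes at levels $1,\ldots,h-1$ that contain it. Form $\pi^h$ from $w_{i_1},\ldots,w_{i_{h-1}}$ as in (\ref{eq:pi}). For each $i\in C$, Lemma~\ref{le:fill} with $y=w_i$ and $n=1$ gives $z^h(i)$ and $\Sigma_h(i)$. Choose a maximal subset of $C$ whose vectors $z^h(i)$ have pairwise distances greater than $\delta$. Attach each member of $C$ to a chosen member whose vector is within $\delta$ of its own. The resulting groups are the classes at level $h$ inside $C$.

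The closed balls of radius $\delta/2=2/\sqrt s$ around the chosen vectors are disjoint. By Lemma~\ref{le:sample}, a $(1,s)$-sample from $\pi^h$ falls into each with probability at least $(\xi/4)^s$. So $C$ splits into at most $(4/\xi)^s$ classes. Let $R(X)$ be the set of all leaders at levels $1,\ldots,H$. Then
\[
|R(X)|\le\delta^{-1}H(4/\xi)^{sH}=2^{O(\varepsilon^{-4}\log(1/\varepsilon))}.
\]
Each level has at most $Z$ classes, so the construction takes time $\poly(L,1/\varepsilon)$.

Fix $j\in X$, and let $i_1,\ldots,i_H$ be the leaders of its classes. With $r^h:=w_{i_h}|_{\Sigma_h(i_h)}$, Lemma~\ref{le:fill} gives
\[
w_{i_h}\le z^h(i_h)+r^h\le w_j+\bigl(z^h(i_h)-z^h(j)\bigr)+r^h.
\]
The vector in parentheses has norm at most $2\delta$. By Lemma~\ref{le:except} with $B=1$, the average of the $r^h$ has norm at most $\sqrt2\,\delta$. Take the inner product with any $v\ge0$ and average over $h$. We find an $i\in R(X)$, depending on $v$, such that
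\begin{equation}\label{eq:swap}
g_i\ge g_j,\qquad\|w_i\|^2\le\|w_j\|^2+\delta,\qquad\ip{w_i}v\le\ip{w_j}v+\tfrac72\delta\|v\|.
\end{equation}

Now define disjoint sets $R_m:=R\bigl(U\setminus(R_1\cup\cdots\cup R_{m-1})\bigr)$ for $m=1,\ldots,N$, and let $R$ be their union. Suppose that a deployment $S$ contains some $j\in U\setminus R$. Then some $R_m$ is disjoint from $S$, and $j$ belongs to the set from which $R_m$ was built. Choose $i\in R_m$ by (\ref{eq:swap}) with $v=w(S\setminus\{j\})$, and replace $j$ by $i$. The gain does not decrease. Since $\|v\|\le N-1$, the value $\|w(S)\|^2$ grows by at most $7\delta(N-1)+\delta\le\varepsilon N$. At most $N$ such replacements give $S'$.
\end{proof}

\begin{CORO}\label{co:additive}
For a feasible ED problem on any pedigree, a deterministic algorithm finds a deployment with $g(S)/N\ge OPT_{ED}$ and $\Theta(S)\le\theta+\varepsilon$ in time $2^{O(\varepsilon^{-5}\log(1/\varepsilon))}\poly(L)$.
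\end{CORO}

\begin{proof}
If $N\ge5/\varepsilon$, use Lemma~\ref{le:round}. Otherwise apply Theorem~\ref{th:list} with $U=V$, and enumerate the deployments contained in $F\cup R$.
\end{proof}

The second problem proposed in~\cite{SMMY}, following Lindgren et al.~\cite{LDR}, has the cubic objective $(1-\mathrm{ID}\,x^TAx)\,g^Tx$. The constant $\mathrm{ID}$ measures inbreeding depression. Since $x^TAx\le2$, the first factor is positive when $\mathrm{ID}<1/2$. For this problem no constraint has to be relaxed.

\begin{CORO}
Fix $0\le\mathrm{ID}<1/2$, and let $g\ge0$. On any pedigree, the maximum of $(1-\mathrm{ID}\,x^TAx)\,g^Tx$ over all deployments can be attained within a factor $1-\varepsilon$ in deterministic time $2^{O(\varepsilon^{-5}\log(1/\varepsilon))}\poly(L)$.
\end{CORO}

\begin{proof}
Put $\varepsilon':=(1-2\,\mathrm{ID})\varepsilon/2$. Run the algorithm of Corollary~\ref{co:additive} with accuracy $\varepsilon'$ for $\theta=\varepsilon',2\varepsilon',\ldots,\lceil1/\varepsilon'\rceil\varepsilon'$, and keep the best deployment found. If $S^*$ is optimal, some output $S$ has $g(S)\ge g(S^*)$ and $\Theta(S)\le\Theta(S^*)+2\varepsilon'$. Since $\Theta(S^*)\le1$,
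\[
1-2\,\mathrm{ID}\,\Theta(S)\ge1-2\,\mathrm{ID}\,\Theta(S^*)-2\varepsilon'\ge(1-\varepsilon)\bigl(1-2\,\mathrm{ID}\,\Theta(S^*)\bigr).\qedhere
\]
\end{proof}

\section{Lower bounds}

Theorem~\ref{th:main} has three restrictions: it relaxes $\theta$, it is exponential in $1/\theta$, and it assumes a pedigree. We show that each is necessary under standard hypotheses.

Consider 3-CNF formulas with $m$ clauses in which each variable occurs in at most $\Delta$ clauses. The \emph{gap problem} is to distinguish satisfiable formulas from those in which no assignment satisfies more than $(1-\gamma)m$ clauses. It is NP-hard for suitable constants $\Delta$ and $\gamma>0$~\cite{ALMSS,Fei}. We use Gap-ETH~\cite{Din,MR} in its randomized, bounded-occurrence form (see~\cite{Man}): for suitable constants, no randomized algorithm solves the gap problem in time $2^{o(m)}$.

We also need a result on label cover. An instance consists of a $D$-regular loopless multigraph on $k$ vertices, a finite alphabet for each vertex and each edge, and a map $\rho_{u,t}$ from the alphabet of $u$ to that of $t$ for each end $u$ of an edge $t$. A labeling of the vertices \emph{agrees} on an edge if the labels of its two ends have the same image.

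\begin{THEO}[{Manurangsi~\cite[Theorem 9]{Man}, for right degree two}]\label{th:Man}
Assume Gap-ETH. For no function $f$ is there an algorithm that runs in time $f(k)M^{o(k)}$ on instances of size $M$ and distinguishes the following cases: some labeling agrees on all edges, or every labeling agrees on fewer than half of the edges.
\end{THEO}

\begin{THEO}\label{th:lower}
The following statements hold already for $g=0$ and $\theta=1/(2N)$.
\begin{enumerate}
\item[(i)] For pedigrees without inbreeding, deciding the feasibility of (\ref{eq:ED}) is NP-hard, and is W[1]-hard with parameter $1/\theta$.
\item[(ii)] There is a constant $\eta_0>0$ such that attaining (\ref{eq:goal}) with $\eta=\eta_0$ is NP-hard, even for pedigrees without inbreeding that have a bounded number of generations. Under Gap-ETH, it cannot be done in time $2^{o(1/\theta)}\poly(L)$.
\item[(iii)] Suppose that $A$ may be any non-negative positive definite matrix with unit diagonal. Under Gap-ETH, (\ref{eq:goal}) with $\eta=1/16$ cannot be attained in time $f(1/\theta)Z^{o(1/\theta)}\poly(L)$ for any function $f$.
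\end{enumerate}
\end{THEO}

\begin{proof}
The coancestry of an output can be checked. An algorithm for (\ref{eq:goal}) therefore distinguishes feasible instances from those in which every deployment has $\Theta(S)>(1+\eta)\theta$.

Take a simple graph of maximum degree at most $2^h$, where $h\ge1$. For each vertex, create a candidate whose ancestors form a complete binary tree of depth $h$ with $2^h$ distinct founders. For each edge, identify a founder of one end with a founder of the other, using each founder for at most one edge. Let $V$ be the set of these candidates and let $F=\emptyset$. No member is inbred. For distinct candidates, $A_{ij}=4^{-h}$ if they are adjacent and $A_{ij}=0$ otherwise. If $S$ spans $m(S)$ edges, then
\begin{equation}\label{eq:graph}
\Theta(S)=\theta\bigl(1+2\cdot4^{-h}\,m(S)/N\bigr).
\end{equation}

\smallskip\noindent(i)
With the smallest permitted $h$, the pedigree has polynomial size. By (\ref{eq:graph}), the feasible deployments are the independent sets of size $N$. Deciding their existence is NP-hard, and W[1]-hard with parameter $N$~\cite{DF}.

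\smallskip\noindent(ii)
Given a formula of the gap problem, create a vertex for each occurrence of a literal. Join two occurrences if they lie in the same clause or contradict each other. The degrees are at most $3\Delta$, so $h$ is constant. The largest independent set has as many vertices as there are simultaneously satisfiable clauses.

Put $N=m$. A satisfiable formula gives a feasible instance. In the other case, every set of $m$ vertices spans at least $\gamma m$ edges, because deleting one end of each edge leaves an independent set. By (\ref{eq:graph}), we may take $\eta_0=\gamma4^{-h}$. Since $1/\theta=2m$ and $L=\poly(m)$, both claims follow.

\smallskip\noindent(iii)
Given a label cover instance, create a candidate $i=(u,\alpha)$ for each vertex $u$ and each of its labels $\alpha$. Give the two ends of each edge opposite signs. Define a vector $a_i$ with one block for each edge $t$. The block is zero if $u$ is not an end of $t$. Otherwise it is $(1,\pm e_{\rho_{u,t}(\alpha)})$, with the sign of $u$, where $e_\beta$ is the unit vector of a symbol $\beta$. Put
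\[
A:=\frac12I+\frac1{4D}\bigl(a_i^Ta_j\bigr)_{i,j},\qquad N:=k.
\]
Each block contributes $0$, $1$ or $2$ to $a_i^Ta_j$, and $a_i^Ta_i=2D$. So $A$ is non-negative and positive definite, with unit diagonal.

Let $S$ be any set of $k$ candidates. Let $m_t$ be the number of its members at the two ends of $t$, and let $E_t$ be the sum of squares of block $t$ of $\sum_{i\in S}a_i$. Call $t$ \emph{matched} if $S$ has exactly one member at each end and their labels have the same image.

If $t$ is matched, then $E_t=4=4m_t-4$. Otherwise $E_t\ge4m_t-3$: for $m_t\ne2$ this follows from $E_t\ge m_t^2$, and for $m_t=2$ we have $E_t\ge6$. There are $kD/2$ edges and $\sum_tm_t=kD$. Hence
\[
\sum_{i,j\in S}A_{ij}=\frac k2+\frac1{4D}\sum_tE_t\ge k+\frac{\mbox{number of unmatched edges}}{4D},
\]
with equality if all edges are matched.

A labeling that agrees on all edges thus gives $\Theta(S)=\theta$. Conversely, the matched edges of any $S$ all agree under a single labeling. In the second case of Theorem~\ref{th:Man}, more than $kD/4$ edges are therefore unmatched, and every $S$ has $\Theta(S)>\frac{17}{16}\theta$. The construction has polynomial size and $1/\theta=2k$, so Theorem~\ref{th:Man} gives the claim.
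\end{proof}

\section{Conclusion and Future Directions}

We gave an approximation scheme for the ED problem on arbitrary pedigrees that loses no gain and whose running time is single-exponential in the status number. Under Gap-ETH this dependence is optimal, and it cannot be obtained from positive definiteness and non-negativity alone. The same structure gives short lists of size independent of the pedigree, and an approximation scheme for the objective with inbreeding depression.

The dependence on the accuracy remains open. For an additive error $\varepsilon$, Corollary~\ref{co:additive} has exponent $O(\varepsilon^{-5}\log(1/\varepsilon))$, while Theorem~\ref{th:lower}(ii) excludes only exponent $o(1/\varepsilon)$. We also do not know whether the bound of Theorem~\ref{th:main} can be attained deterministically.

We have made no numerical experiments. The preselection of Theorem~\ref{th:list} runs in polynomial time, and its lists may be much shorter on real pedigrees than the worst-case bound. It would be useful to test it as a preprocessing step for the methods of~\cite{MB,SMMY,SMY}.

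\begin{thebibliography}{99}
\small
\bibitem{ABB} F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi, D.~Marx, R.~Sharma, and J.~Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. arXiv:2304.03146, 2023.
\bibitem{AS} A.~A. Ageev and M.~I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8, 2004.
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45, 1998.
\bibitem{CEZ} A.~Cevallos, F.~Eisenbrand, and R.~Zenklusen. Max-sum diversity via convex programming. arXiv:1511.07077, 2015.
\bibitem{CO} R.~V. Chacon and D.~S. Ornstein. A general ergodic theorem. \emph{Illinois J. Math.}, 4, 1960.
\bibitem{CKL} J.~Chen, J.~Kneis, S.~Lu, D.~M\"olle, S.~Richter, P.~Rossmanith, S.-H. Sze, and F.~Zhang. Randomized divide-and-conquer: improved path, matching, and packing algorithms. \emph{SIAM J. Comput.}, 38, 2009.
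\bibitem{Din} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{DF} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. \emph{Theoret. Comput. Sci.}, 141, 1995.
\bibitem{EN} K.~Elbassioni and T.~T. Nguyen. Approximation algorithms for binary packing problems with quadratic constraints of low cp-rank decompositions. \emph{Discrete Appl. Math.}, 230, 2017.
\bibitem{FPST} G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk. Progressive algorithms for domination and independence. arXiv:1811.06799, 2018.
\bibitem{Fei} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
\bibitem{Hen} C.~R. Henderson. A simple method for computing the inverse of a numerator relationship matrix used in prediction of breeding values. \emph{Biometrics}, 32, 1976.
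\bibitem{KPRS} M.~Klimm, M.~E. Pfetsch, R.~Raber, and M.~Skutella. Packing under convex quadratic constraints. arXiv:1912.00468, 2019.
\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 20, 1980.
\bibitem{LDR} D.~Lindgren, D.~Danusevi\v{c}ius, and O.~Rosvall. Unequal deployment of clones to seed orchards by considering genetic gain, relatedness and gene diversity. \emph{Forestry}, 82, 2009.
\bibitem{LGJ} D.~Lindgren, L.~Gea, and P.~Jefferson. Loss of genetic diversity monitored by status number. \emph{Silvae Genet.}, 45, 1996.
\bibitem{Man} P.~Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). In \emph{Proc. SODA}, 2020. Theorem numbering as in arXiv:1910.11850.
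\bibitem{MR} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{Proc. ICALP}, 2017.
\bibitem{Meu} T.~H.~E. Meuwissen. Maximizing the response of selection with a predefined rate of inbreeding. \emph{J. Anim. Sci.}, 75, 1997.
\bibitem{MB} T.~J. Mullin and P.~Belotti. Using branch-and-bound algorithms to optimize selection of a fixed-size breeding population under a relatedness constraint. \emph{Tree Genet. Genomes}, 12, 2016.
\bibitem{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{PW} R.~Pong-Wong and J.~A. Woolliams. Optimisation of contribution of candidate parents to maximise genetic gain and restricting inbreeding using semidefinite programming. \emph{Genet. Sel. Evol.}, 39, 2007.
\bibitem{Rost} H.~Rost. The stopping distributions of a Markov process. \emph{Invent. Math.}, 14, 1971.
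\bibitem{SMMY} S.~Safarina, S.~Moriguchi, T.~J. Mullin, and M.~Yamashita. Conic relaxation approaches for equal deployment problems. arXiv:1703.03155, 2017.
\bibitem{SMY} S.~Safarina, T.~J. Mullin, and M.~Yamashita. Polyhedral-based methods for mixed-integer SOCP in tree breeding. arXiv:1805.03809, 2018.
\bibitem{YMS} M.~Yamashita, T.~J. Mullin, and S.~Safarina. An efficient second-order cone programming approach for optimal selection in tree breeding. \emph{Optim. Lett.}, 12:1683--1697, 2018.
\end{thebibliography}

\end{document}
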